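\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\operatorname{vol}}
\begin{document}
\title{A Short Proof of the Near-Threshold Bound\\ for Random Graph Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bisection width $w$ of a graph on $n$ vertices is the fewest edges whose
removal separates the vertices into two equal halves. In a sparse random graph
it becomes extensive once the mean degree passes $2\log 2$. Percus, Istrate,
Gon\c{c}alves, Sumi and Boettcher derived an explicit upper bound on $w/n$, of
order $\epsilon/\log(1/\epsilon)$, at mean degree $2\log 2+\epsilon$. We give a
short proof of their bound, with slightly better constants and range. It needs
no enumeration of trees and no theorem on the giant component or its 2-core.
Together with a known expansion estimate, the same argument establishes two
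consequences that those authors proposed: in an interval above the threshold,
the optimal bisections form a single cluster, and one of them can be found in
polynomial time.
\end{abstract}

\section{Introduction}

Dividing a network into equal parts with few links between them is a basic task
in circuit layout and parallel computing. Its simplest form, graph bisection,
asks for a partition of $n$ vertices into two sets of size $n/2$ that cuts as
few edges as possible. The minimum is the \emph{bisection width} $w$, and
computing it is NP-hard~\cite{garey}. In physical terms, one seeks the ground
state of an Ising ferromagnet whose magnetization is held at zero~\cite{fu}.

We are concerned with the ensemble ${\cal G}_{np}$, where edges are present
independently with probability $p$ and the mean degree $\alpha=p(n-1)$ is fixed.
Luczak and McDiarmid~\cite{luczak} proved that, asymptotically almost surely
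(a.a.s.), $w=0$ when $\alpha$ is below $\alpha_c=2\log 2$, and $w$ is of order
$n$ when $\alpha$ is above it. The behavior at large $\alpha$ was determined by
Dembo, Montanari and Sen~\cite{dembo}. Close to the threshold, at
$\alpha=\alpha_c+\epsilon$, the main result of Percus et al.~\cite{percus} is
that a.a.s.
\begin{equation}
\label{eq:old}
\frac{w}{n}<\frac{c_2}{2}\,\frac{\epsilon}{\log(1/\epsilon)-c_1}
\qquad\text{for }0<\epsilon<e^{-c_1},
\end{equation}
with explicit constants $c_1\approx1.25$ and $c_2\approx0.339$. Their idea is to
cut large trees off the giant component and to restore the balance with isolated
vertices. The analysis starts from the sizes of the giant component and its
2-core, obtains a tree-size distribution by counting forests, and estimates its
tail by series manipulations and Stirling's formula. They present it as an
outline, and we know of no other derivation.

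We keep their idea for the cut and replace the analysis by two observations.
First, when a dangling tree is explored one vertex at a time, each step has only
a small chance of being the last. This bounds the tail of its size without
computing the distribution. Second, two overlapping trees never cost an extra
cut edge, so there is no need to sort the trees, make them disjoint or locate
them relative to a core. The outcome is that a.a.s.
\begin{equation}
\label{eq:main}
\frac{w}{n}<\frac{\epsilon}{6\log(0.3/\epsilon)}
\qquad\text{for }0<\epsilon<0.3.
\end{equation}
Since $c_2>1/3$ and $e^{-c_1}<0.3$, this implies Eq.~(\ref{eq:old}) throughout
its range.

Percus et al.\ also argued heuristically that the optimal bisections remain in
one cluster up to some mean degree strictly above $\alpha_c$. In that regime they
described a polynomial-time method for near-optimal bisections, and raised the
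possibility of finding exactly optimal ones. Cavity calculations by \v{S}ulc and
Zdeborov\'a~\cite{sulc} later supported this picture, placing the glass
transition at $\alpha\approx1.472$.

Section~\ref{sec:width} contains the whole proof of Eq.~(\ref{eq:main}). The
remainder is a supplement on its consequences: Section~\ref{sec:cluster} proves
the single-cluster property, and Section~\ref{sec:discussion} gives the exact
algorithm and some closing remarks.

\section{Bounding the Bisection Width}
\label{sec:width}

Let $G=(V,E)$ be drawn from ${\cal G}_{np}$, with $n$ even and
$\alpha\geq\alpha_c$. For $X\subseteq V$, write $\partial X$ for the number of
edges with exactly one endpoint in $X$, so that $w$ is the minimum of
$\partial X$ over $|X|=n/2$. A set is \emph{connected} if it induces a connected
subgraph. Let $T$ be the Galton--Watson tree whose offspring distribution is
Poisson with mean $\alpha$. We use two textbook facts.
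\begin{itemize}
\item $G$ converges locally to $T$~\cite[Chapter 2]{hofstad}. That is, if a
property of a vertex is determined by its neighborhood of some fixed radius,
then the fraction of vertices of $G$ with that property converges in probability
to the probability that the root of $T$ has it. For instance, the fraction of
isolated vertices converges to $e^{-\alpha}$.
\item $T$ is infinite with probability $g$, the positive solution of
$g=1-e^{-\alpha g}$. Call a vertex \emph{immortal} if it has infinitely many
descendants, and \emph{mortal} otherwise. With these labels, $T$ is a two-type
branching process (the Harris decomposition~\cite[Section I.12]{athreya}). Every
vertex has a Poisson number of mortal children, with mean $\rho=\alpha(1-g)$. An
immortal vertex also has, independently, a Poisson number of immortal children,
with mean $\alpha g$, conditioned to be nonzero.
\end{itemize}
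Note that $g=1/2$ at $\alpha=\alpha_c$. Define $\delta\geq0$, $b$ and $\lambda$ by
\begin{equation}
\delta=g-\tfrac12,\qquad b=\rho g,\qquad e^{-\lambda}=1-(1-\rho)e^{-\rho}.
\end{equation}
A \emph{branch} of a graph is a finite connected set with exactly one edge
leaving it.

We first show that the root of $T$ often lies in a large branch. An immortal
vertex has exactly one immortal child with probability
$\alpha g e^{-\alpha g}/g=\rho<1$. Call it a \emph{fork} if it has more. With
probability $g\rho=b$, the root $v_1$ is immortal and not a fork. Condition on
this, and follow the line of immortal descendants $v_1,v_2,\dots$ to the first
fork. Deleting that fork and its descendants leaves a branch $B$ containing the
root.

Explore $B$ with a queue that initially holds $v_1$. At each step, remove one
vertex from the queue and insert its mortal children. If the queue is now empty,
examine the next $v_i$: stop if it is a fork, and insert it otherwise. The number
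of steps is $|B|$. For a step to be the last, the vertex removed must have no
mortal children and the next $v_i$ must be a fork. These events are independent
of each other and of everything revealed earlier. So, whatever the past, we stop
with probability at most $e^{-\rho}(1-\rho)=1-e^{-\lambda}$. Hence for every
integer $t\geq1$,
\begin{equation}
\label{eq:tail}
\Pr(T\text{ is infinite and its root is in a branch of size}\geq t)
\;\geq\; be^{-\lambda(t-1)}.
\end{equation}

Next we turn branches into a bisection. Suppose that $t$ satisfies
\begin{equation}
\label{eq:cond}
be^{-\lambda(t-1)}>\delta.
\end{equation}
For a constant $K$, let a \emph{piece} be either a component of size at most $K$
or a branch of size between $t$ and $K$. As $T$ is finite with probability
$1/2-\delta$, Eqs.~(\ref{eq:tail}) and (\ref{eq:cond}) show that for all large
$K$ its root lies in a piece with probability greater than $1/2$. Lying in a
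piece is determined by the neighborhood of radius $K$. Thus a.a.s.\ the pieces of
$G$ cover more than $n/2$ vertices, and $G$ has more than $K$ isolated vertices.

Start from any set $X$ with $|X|\leq n/2$, and add pieces to it one at a time,
isolated vertices first, until its size reaches $n/2$. If we overshoot, it is by
fewer than $K$, and all isolated vertices are already in the set, so we discard
the surplus from among them at no cost. Adding a component creates no cut edge,
and adding a branch creates at most one. If the branch is partly inside and
partly outside the current set then, being connected, it also contains an edge
that ceases to be cut. So the cut grows only when the branch is disjoint from the
current set, in which case we pay at most one edge for at least $t$ new vertices.
Therefore a.a.s.
\begin{equation}
\label{eq:complete}
w<\partial X+\frac{n/2-|X|}{t}+1
\qquad\text{for all $X\subseteq V$ with }|X|\leq n/2.
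\end{equation}
Now let $X$ be the union of the components of size at most $K$. Then
$\partial X=0$, and $|X|/n$ converges in probability to $\Pr(|T|\leq K)$, which
increases to $1/2-\delta$ from below as $K\to\infty$. Since $K$ may be
arbitrarily large, Eq.~(\ref{eq:cond}) implies that a.a.s.
\begin{equation}
\label{eq:deltat}
\frac{w}{n}\leq\frac{\delta}{t}+o(1).
\end{equation}

It remains to choose $t$. In terms of $g$,
\[
\alpha=\frac{-\log(1-g)}{g}=\sum_{k\geq0}\frac{g^k}{k+1},\qquad
\rho=1-\sum_{k\geq1}\frac{g^k}{k(k+1)},\qquad b=-(1-g)\log(1-g).
\]
So $\alpha$ is increasing and convex in $g$, with slope $4(1-\log2)>1.22$ at
$g=1/2$, while $\rho$ and $b$ are concave. Because $(1-\rho)e^{-\rho}$ is
decreasing and convex in $\rho\in(0,1)$, so is $\lambda$, which makes $\lambda$
convex in $g$. We need only the following values:
\[
\begin{array}{c|ccc}
g & \epsilon & b & 5\lambda\\ \hline
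0.5 & 0 & 0.346\ldots & 0.832\ldots\\
0.7 & 0.333\ldots & 0.361\ldots & 1.704\ldots
\end{array}
\]
If $0<\epsilon<0.3$, then $g$ lies between these two points. The tangent to
$\alpha$ and the chords of $b$ and $\lambda$ give
\[
\delta<0.82\,\epsilon,\qquad b>0.345,\qquad 5\lambda<1+3.6\,\delta<1+3\epsilon.
\]
Put $\ell=\log(0.3/\epsilon)$. Since $x\log(1/x)\leq1/e$, we have
$3\epsilon\ell\leq0.9/e<\log1.4$, and so
\begin{equation}
\label{eq:choice}
5\lambda\ell<\ell+\log1.4=\log(0.42/\epsilon)<\log(b/\delta).
\end{equation}
Thus $t=\lceil5\ell\rceil$ satisfies Eq.~(\ref{eq:cond}). For this $t$ we have
$\delta/t<0.164\,\epsilon/\ell$, and Eq.~(\ref{eq:deltat}) gives a.a.s.
\[
\frac{w}{n}<\frac{\epsilon}{6\log(0.3/\epsilon)}.
\]
This completes the proof of Eq.~(\ref{eq:main}), and with it of
Eq.~(\ref{eq:old}).

Three comments are in order. First, the branches we cut have size at least
$5\log(0.3/\epsilon)$. This recovers the logarithmic divergence of the smallest
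cut tree found in~\cite{percus}. Second, the numerical step serves only to
express the result in terms of $\epsilon$. Taking
$t=\lceil\lambda^{-1}\log(b/\delta)\rceil$ in Eq.~(\ref{eq:deltat}) gives directly
\[
\frac{w}{n}\leq\frac{\lambda\delta}{\log(b/\delta)}+o(1)
\]
whenever $0<\delta<b$. This is the entire range $\alpha_c<\alpha\lesssim2.06$ in
which cutting trees can succeed. Third, Eq.~(4) of~\cite{percus} is the size
distribution of the tree containing a random vertex, but is used there for a
uniformly chosen tree. (It gives size one the probability $(1-\rho)e^{-\rho}$
rather than $e^{-\rho}$.) Our proof makes no use of that formula, and shows that
the final bound is correct regardless.

\section{Cluster Structure of Optimal Bisections}
\label{sec:cluster}

Following~\cite{percus}, we say that the optimal bisections form a \emph{single
cluster} if any two are joined by a chain of optimal bisections in which each
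step moves $o(n)$ vertices. The case $\alpha<\alpha_c$, where no edge is cut, is
treated there. We prove that the property holds a.a.s.\ for
$\alpha_c\leq\alpha<\alpha_c+\epsilon_0$, where $\epsilon_0>0$ is an absolute
constant.

\subsection{Confining the cut}

Let $H$ be the giant component, and let $\vol(X)$ be the sum of the degrees in
$X$. Where~\cite{percus} appeals to the expander core of Benjamini, Kozma and
Wormald~\cite{benjamini}, we use a related result of Fountoulakis and
Reed~\cite[Lemma 2.3]{fountoulakis}. There are constants $\eta,A>0$ such that,
for $1.3\leq np\leq2$, a.a.s.\ every connected $C\subseteq H$ with
$|C|\geq A\log n$ and $\vol(C)\leq\vol(H)/2$ has $\partial C\geq\eta|C|$. We also
use the classical facts~\cite{bollobas} that a.a.s.\ $H$ has linear size, the
other components have size $O(\log n)$, and all degrees are at most $\log n$. Set
$L=A\log n$, increasing $A$ so that the other components are smaller than $L$.

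Fix an integer $t>2/\eta$, let $\epsilon_0=0.3e^{-t/5}$, and suppose
$0\leq\epsilon<\epsilon_0$. Then Eq.~(\ref{eq:cond}) holds, trivially if
$\epsilon=0$, and otherwise by Eq.~(\ref{eq:choice}) since $t<5\ell$. We may
therefore assume that $G$ satisfies Eq.~(\ref{eq:complete}) as well as the
properties just listed.

Let $f(X)=\partial X-2|X|/t$, and call $X$ \emph{tight} if $f(X)\leq f(Y)$ for all
$Y\subseteq X$. Such sets, and their closure under unions, are essentially the
isolated cores of Vir\'ag~\cite{virag}. The function $f$ is additive over disjoint
sets with no edges between them, so the components of a tight set are tight. It
is also submodular, so for tight $X$ and any $Z$,
\[
f(Z\cup X)\leq f(Z)+f(X)-f(Z\cap X)\leq f(Z).
\]
Applying this twice shows that the union of two tight sets is tight. Finally, a
nonempty tight set $C$ has $f(C)\leq f(\emptyset)=0$ and hence
$\partial C<\eta|C|$. Consequently,
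\begin{equation}
\label{eq:small}
C\text{ connected and tight},\quad \vol(C\cap H)\leq\tfrac12\vol(H)
\quad\Longrightarrow\quad|C|<L.
\end{equation}

Let $R$ be the union of all connected tight sets of size less than $L$. If two
such sets have a connected union, that union is tight and has volume
$O(\log^2n)$, so by Eq.~(\ref{eq:small}) it too has size less than $L$. Merging
the sets one at a time, we see that every component of $R$ has size less than
$L$.

Now take any optimal bisection, and let $V_1$ be a side with
$\vol(V_1\cap H)\leq\vol(H)/2$. Let $X$ minimize $f$ among the subsets of $V_1$.
Then $X$ is tight, and Eq.~(\ref{eq:small}) applied to its components gives
$X\subseteq R$. With $k=|V_1\setminus X|$, the inequality $f(X)\leq f(V_1)$ and
Eq.~(\ref{eq:complete}) yield
\[
\partial X+\frac{2k}{t}\leq w<\partial X+\frac{k}{t}+1,
\]
so $k<t$. Thus every optimal bisection has a side $V_1$ with
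\begin{equation}
\label{eq:confined}
|V_1\setminus R|<t.
\end{equation}

\subsection{Connecting the solutions}

Let $V_1$ and $V_1'$ be such sides of two optimal bisections. Their union has
fewer than $2t$ vertices outside $R$, each adjacent to at most $\log n$
components of $R$. So the components $C_1,C_2,\dots$ of $V_1\cup V_1'$ have size
at most some integer $m=O(\log^2n)$.

The integers $a_i=|V_1'\cap C_i|-|V_1\cap C_i|$ lie in $[-m,m]$ and sum to zero.
By a standard argument, some nonempty set $I$ of at most $2m+1$ indices has
$\sum_{i\in I}a_i=0$. Indeed, order the terms so that each nonzero partial sum is
followed by a term of the opposite sign. All partial sums then lie in $[-m,m]$,
and the pigeonhole principle applies.

Exchange the parts of $V_1$ and $V_1'$ that lie in $\bigcup_{i\in I}C_i$. The two
new sets again have size $n/2$. No edge joins distinct $C_i$, so their cuts still
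sum to $2w$, and both must be optimal. Repeating this on the remaining indices
transforms $V_1$ into $V_1'$ through optimal bisections, moving
$O(m^2)=O(\log^4n)$ vertices at each step. Hence there is a single cluster.

\section{Discussion and Conclusions}
\label{sec:discussion}

Both the width bound and the cluster structure come from one inequality,
Eq.~(\ref{eq:complete}): near the threshold, any set of at most $n/2$ vertices
can be completed to one side of a bisection at a cost of about $1/t$ edges per
missing vertex.

The algorithmic consequence is that for each fixed
$\alpha\in[\alpha_c,\alpha_c+\epsilon_0)$, an exactly optimal bisection can
a.a.s.\ be found in polynomial time. The expected number of connected sets of
size $s$ is at most $\binom ns s^{s-2}p^{s-1}\leq n(2e)^s$. So a.a.s.\ there are
only polynomially many of size less than $L$, and we can list them by growing
them one vertex at a time. Testing each for tightness takes at most
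$2^L=n^{O(1)}$ comparisons, and this determines $R$. By Eq.~(\ref{eq:confined}),
it then suffices to try every $W\subseteq V\setminus R$ with $|W|<t$, and to
minimize $\partial(W\cup Z)$ over $Z\subseteq R$ with $|Z|=n/2-|W|$. For fixed
$W$,
\[
\partial(W\cup Z)=\partial W+\sum_C\bigl(\partial(Z\cap C)-2|E(W,Z\cap C)|\bigr),
\]
where $C$ runs over the components of $R$ and $E(\cdot,\cdot)$ denotes the edges
between two sets. Each $C$ has at most $2^L$ subsets. Dynamic programming over
the components, recording the least cost for each total size, therefore finds the
minimum in polynomial time.

Unlike the constants in Eq.~(\ref{eq:main}), neither $\epsilon_0$ nor the
exponent in the running time is explicit, since both depend on the expansion
estimate. We make no claim that the cluster breaks up at larger $\alpha$. Whether
the single cluster and the exact algorithm persist up to the value $1.472$
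predicted in~\cite{sulc} remains open.

\end{document}
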